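# The Tightest Symmetric Relaxation of Quadratic Matching below Cubic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kezurer, Kovalsky, Basri and Lipman proved that their semidefinite relaxation of quadratic matching, QAM-SDP, is tighter than the spectral and doubly-stochastic relaxations. We extend this comparison from two competitors to all sufficiently small relaxations whose formulation is invariant under relabeling the points of each shape.

For matching $k$ out of $n\ge20$ points, we construct a relaxation with one matrix inequality of order $O(n^2)$ and $O(n^4)$ linear inequalities. It is at least as tight as every such symmetric relaxation whose matrix inequalities have order below $n(n-1)(n-5)/6$ and whose linear inequalities form orbits of size below $\binom n5$. It is strictly tighter than QAM-SDP for $3\le k<n$. For $k=n/2$ it is exact on an instance where QAM-SDP errs by a factor $\Omega(\sqrt n)$. For $k=n$ it equals QAM-SDP with one added matrix inequality, the orbit bound improves to $\binom n6$, and the exponents 3 and 6 are best possible.

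## 1. Introduction

Quadratic Assignment Matching (QAM) seeks a correspondence between two sets of $n$ points that maximizes a sum of pairwise affinities,

$$\max_{X\in\Pi_n^k}\ [X]^TW[X].$$

Here $\Pi_n^k$ is the set of $n\times n$ sub-permutation matrices with $k$ ones, and $[X]$ is the column stack of $X$. The problem is NP-hard and is commonly approached by convex relaxation. Kezurer et al. [KKBL15] introduced the relaxation QAM-SDP and proved that its feasible set lies strictly inside those of the spectral and doubly-stochastic relaxations.

None of these three programs depends on how the points are numbered. This paper asks how tight any relaxation with that symmetry can be, given a bound on the size of its constraints.

For $n\ge20$ we construct a program, SYM-SDP, of the same asymptotic size as QAM-SDP. It is at least as tight as every symmetric relaxation whose matrix inequalities have order below roughly $n^3/6$ and whose orbits of linear inequalities have fewer than $\binom n5$ members (Theorem 1). The competitor may use any number of such constraints, and any number of equations and auxiliary variables. The comparison is an inclusion of feasible sets, so it holds for every $W$.

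For partial matchings with $3\le k<n$, SYM-SDP strictly improves on QAM-SDP. At $k=n/2$ the two bounds can differ by a factor of $\sqrt n/11$ (Theorem 2).

For full permutations, QAM-SDP turns out to be almost optimal. No symmetric relaxation in the above range lowers its bound by more than a $3/n$ fraction of the distance to the average objective value (Theorem 3). The inclusion fails once matrices of order $2n^3$, or orbits of size $n^6$, are allowed (Proposition 1).

## 2. Previous work

**Relaxations of quadratic assignment.** For $k=n$, QAM-SDP is a form of the doubly nonnegative relaxation of Zhao et al. [ZKRW98]. Povh and Rendl [PR09] proved the equivalence of several formulations of that relaxation, and Dym et al. [DML17] showed that QAM-SDP dominates DS++. Conditions for exactness are studied in [CS24]. Recent work uses the doubly nonnegative bound in exact solvers [HNT26] and extends it [Ext26]. The comparisons in this literature that we know of concern specific pairs of programs.

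**Symmetric formulations.** Yannakakis [Yan91] used subgroups of small index to show that the constraints of a small symmetric linear program depend on few points. Lemma 2 follows his argument. Equivariant semidefinite lifts were studied in [GPT13, FSP15], and the latter paper analyzes them through dimensions of irreducible representations, as we do in Lemma 1.

The closest results are those of Lee et al. [LRST14] for constraint satisfaction and of Braun et al. [BBH*17] for the traveling salesman problem. Braun et al. show that $O(d)$ rounds of the Lasserre hierarchy approximate as well as any coordinate-symmetric SDP of size $n^d$. There the dominating program is allowed to be polynomially larger than its competitors. Here a matrix inequality of order $O(n^d)$ dominates those of order up to $c\,n^{d+1}$. This is what permits conclusions at the size of QAM-SDP itself.

Our matrix inequality is a complete positivity condition on a coherent algebra. Related ideas were applied to graph isomorphism in [MRV24].

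## 3. Problem statement

Throughout, $n\ge20$ and $1\le k\le n$. A *match* $u=(i,a)$ is a row-column pair, and a *line* is a row or a column. Two matches are *compatible* if they share no line. The variable $Y$ stands for $[X][X]^T$, and each relaxation maximizes $\operatorname{tr}WY$.

The feasible set $\mathcal K_{\rm qam}$ of QAM-SDP is defined by

$$Y\succeq[X][X]^T,\qquad X\in\operatorname{conv}\Pi_n^k,\qquad \operatorname{tr}Y=k,\qquad \mathbf 1^TY\mathbf 1=k^2,\tag{1a}$$

$$0\le Y_{uv}\le\min\{X_u,X_v\},\qquad Y_{uv}=0\ \text{ if }u\ne v\text{ share a line}.\tag{1b}$$

The set $\operatorname{conv}\Pi_n^k$ consists of the nonnegative matrices with line sums at most 1 and total sum $k$.

The group $G=S_n\times S_n$ relabels rows and columns independently. It acts on pairs $(X,Y)$, and it acts transitively on $\Pi_n^k$.

**Definition.** A *symmetric relaxation* consists of:

- a finite-dimensional real affine space $\mathcal A$, on which $G$ acts by affine maps;
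- a $G$-equivariant affine map $z\mapsto(X,Y)$ on $\mathcal A$;
- finitely many affine matrix inequalities $L(z)\succeq0$, each satisfying $L(gz)=\rho(g)L(z)\rho(g)^T$ for some real representation $\rho$ of $G$.

We require each pair $(S,[S][S]^T)$, $S\in\Pi_n^k$, to be the image of a feasible $z$. We identify the relaxation with the image $\mathcal R$ of its feasible set.

A constraint has *shape* $(q,m)$ if $L$ is block diagonal with $q$ blocks of order $m$, and $\rho$ permutes the corresponding subspaces. A single matrix inequality has $q=1$, and an orbit of linear inequalities has $m=1$. Equations and auxiliary variables are absorbed in $\mathcal A$.

QAM-SDP is a symmetric relaxation, as are the convex lifted forms of the spectral and doubly-stochastic relaxations in [KKBL15]. We write

$$m_0=\tfrac16\,n(n-1)(n-5).$$

## 4. A universal symmetric relaxation

We first lift each sub-permutation to a table describing its behavior on every four points. We then impose positivity on this table and compare the resulting program with other relaxations.

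### 4.1. Lifting to types

Let $\Omega$ be the disjoint union of the $n$ rows and $n$ columns. The *type* of a pair $(S,\omega)\in\Pi_n^k\times\Omega^j$ is its $G$-orbit. It is determined by which entries of $\omega$ are rows, which are equal, which are covered by $S$, and which are matched to each other. Indeed, a correspondence of tuples preserving these data extends first to their partners, then to the remaining matches, and then to the uncovered points. In particular, for $j=4$ the number of types is bounded by an absolute constant.

For each type $\tau$ of 4-tuples, let $E_\tau(S)$ be the $\Omega^2\times\Omega^2$ matrix whose entry at $\omega\in\Omega^4$ is 1 if $(S,\omega)$ has type $\tau$, and 0 otherwise. These matrices form a basis of the operators on $\mathbb R^{\Omega^2}$ that commute with the stabilizer of $S$. Hence

$$E_\sigma(S)^TE_\tau(S)=\sum_\upsilon p_{\sigma\tau}^\upsilon E_\upsilon(S),$$

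where the coefficients are independent of $S$ by transitivity.

### 4.2. SDP relaxation

SYM-SDP has one matrix variable $Z_\tau$ for each type, subject to

$$(Z_\tau)_\tau\in\operatorname{aff}\{(E_\tau(S))_\tau:\ S\in\Pi_n^k\},\tag{2a}$$

$$Z_\tau\ge0\quad\text{entrywise},\tag{2b}$$

$$\Big[\sum_\upsilon p_{\sigma\tau}^\upsilon Z_\upsilon\Big]_{\sigma,\tau}\succeq0.\tag{2c}$$

The entry $Y_{(i,a),(j,b)}$ is the sum of $Z_\tau(i,a,j,b)$ over the types in which the first two entries are matched to each other, and so are the last two. We set $X_u=Y_{uu}$ and denote the set of resulting pairs by $\mathcal K_{\rm sym}$.

At $Z_\tau=E_\tau(S)$ the matrix in (2c) is a Gram matrix, so (2) is a relaxation. It has $O(n^4)$ variables and linear inequalities, and (2c) has order $O(n^2)$.

The affine hull in (2a) can be computed in polynomial time. Start from one lifted sub-permutation, and keep adding affinely independent images under adjacent transpositions until no more exist.

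Let $\mathcal F$ be the space of functions on $\Pi_n^k$ spanned by the entries of the $E_\tau$. It contains the constants. By (2a), $Z_\tau=\sum_S\mu(S)E_\tau(S)$ for real, possibly negative, weights with sum 1. Projecting $\mu$ orthogonally onto $\mathcal F$ preserves these identities.

We call a function $\mu\in\mathcal F$ with sum 1 a *signed measure*, and write $\tilde{\mathbb E}f=\sum_S\mu(S)f(S)$.

### 4.3. Relation to other symmetric relaxations

**Theorem 1** *Let $n\ge20$ and $1\le k\le n$. Let $\mathcal R$ be a symmetric relaxation in which every constraint has a shape $(q,m)$ satisfying*

$$qm<m_0,\qquad\text{or}\qquad q<\binom n5\ \text{ and }\ m\le n-7.$$

*Then $\mathcal K_{\rm sym}\subseteq\mathcal R$. If $k=n$, then $\binom n5$ may be replaced by $\binom n6$.*

The second alternative covers linear inequalities and also large families of small conic constraints.

Call $A$ a *positive family* if $A(S)\succeq0$ and $A(gS)=\rho(g)A(S)\rho(g)^T$ for all $S\in\Pi_n^k$ and $g\in G$. Call it *basic* if $\rho$ is a subrepresentation of a sum of copies of $\mathbb R^{\Omega^2}$, with the inherited inner product. The following two lemmas hold for every signed measure and are proved in Appendix A.

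**Lemma 1** *Let $A$ be a positive family of order less than $m_0$. Then $\tilde{\mathbb E}A$ is congruent to a direct sum of matrices $\tilde{\mathbb E}A'$, where each $A'$ is a basic positive family of order at most that of $A$.*

**Lemma 2** *Let $r\in\{5,6\}$, and let $A$ be a positive family of shape $(q,m)$ with $q<\binom nr$ and $m\le n-7$. For every block $B$ of $A$ and every vector $\xi$, there are $\omega\in\Omega^{r-1}$ and a function $f\ge0$, depending only on the type of $(S,\omega)$, such that $\tilde{\mathbb E}\,\xi^TB\xi=\tilde{\mathbb E}f$.*

*Proof of Theorem 1.* Choose a feasible point of the competitor above one sub-permutation. Average it over the stabilizer of that sub-permutation, and transport it by $G$. This gives feasible points $z(S)$ above $(S,[S][S]^T)$ with $z(gS)=gz(S)$.

Let $(X,Y)\in\mathcal K_{\rm sym}$ have signed measure $\mu$. The point $z^*=\sum_S\mu(S)z(S)$ lies in $\mathcal A$ and maps to $(X,Y)$. For each constraint, $L(z^*)=\tilde{\mathbb E}A$, where $A(S)=L(z(S))$ is a positive family. It remains to show that $\tilde{\mathbb E}A\succeq0$.

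In the first alternative, Lemma 1 lets us assume that $A$ is basic. Extend it by zero to $\mathbb R^{\Omega^2}\otimes\mathbb R^p$. Its square root is equivariant and commutes with the stabilizer of $S$, so

$$A(S)^{1/2}=\sum_\tau E_\tau(S)\otimes B_\tau$$

for $p\times p$ matrices $B_\tau$ independent of $S$. Given $\xi$, write $(I\otimes B_\tau)\xi=\sum_{l=1}^p\xi_{\tau l}\otimes e_l$. Then, by (2c),

$$\tilde{\mathbb E}\,\xi^TA\xi=\sum_l\sum_{\sigma,\tau}\xi_{\sigma l}^T\,\tilde{\mathbb E}[E_\sigma^TE_\tau]\,\xi_{\tau l}\ge0.$$

In the second alternative, apply Lemma 2 with $r=5$. The function $f$ is a nonnegative combination of entries of the $E_\tau$, so $\tilde{\mathbb E}f\ge0$ by (2b).

Finally, let $k=n$. Call a function *local* if it depends only on the partners of two rows, or only on the partners of two columns. A nonnegative local function is a nonnegative combination of products $S_uS_v$. It therefore has nonnegative expectation whenever $Y\ge0$.

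Any $\omega\in\Omega^5$ contains at most two rows or at most two columns. Since every point is covered, the type of $(S,\omega)$ is a local function of $S$. Thus Lemma 2 with $r=6$ completes the proof. □

### 4.4. The gain for partial matchings

**Theorem 2** *Let $n\ge20$. Then $\mathcal K_{\rm sym}\subseteq\mathcal K_{\rm qam}$, and the inclusion is strict for $3\le k\le n-1$. For even $n$ and $k=n/2$, there is an entrywise nonnegative $W$ for which QAM and SYM-SDP both have value $k$, while QAM-SDP has value at least $k\sqrt n/11$.*

*Proof.* The equations of (1) follow from (2a). The slack of each linear inequality in (1) depends only on the type of one 4-tuple, so these inequalities follow from (2b). The matrix inequality, in Schur complement form, has order $n^2+1<m_0$ and is covered by Theorem 1.

Constraint (2b) also implies the Sherali–Adams inequalities [SA90]

$$\sum_bY_{u,(j,b)}\le X_u.\tag{3}$$

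Indeed, the slack is the indicator that $u\in S$ and row $j$ is uncovered. We construct points of $\mathcal K_{\rm qam}$ that violate (3). Both constructions use the following consequence of Cauchy–Schwarz:

$$Y\succeq0,\quad Y\mathbf 1=k[X],\quad \mathbf 1^T[X]=k\quad\Longrightarrow\quad Y\succeq[X][X]^T.\tag{4}$$

*Strictness.* Take $u=(1,1)$ and $j=2$. Let $\mathcal S$ be the set of sub-permutations for which (3) is tight, and let $(X_0,Y_0)$ be the average of their lifts.

Since $k\ge3$, every compatible pair lies in a member of $\mathcal S$, and either match of the pair lies in a member that omits the other. Since $k<n$, every line is uncovered in some member. Thus each linear inequality in (1) is either strict at $(X_0,Y_0)$ or an equality on all of $\Pi_n^k$.

Any two matches in a row can be exchanged within some member of $\mathcal S$, giving another member. The same holds for two matches in column 2. A vector orthogonal to $\mathcal S$ is therefore constant, hence zero, and so $Y_0\succ0$.

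Pick $S^*\notin\mathcal S$. For small $\varepsilon>0$, the point

$$(1+\varepsilon)(X_0,Y_0)-\varepsilon(S^*,[S^*][S^*]^T)$$

lies in $\mathcal K_{\rm qam}$ by (4), and it violates (3).

*The factor $\sqrt n$.* Index rows and columns by $\mathbb Z_n$ and put $\delta(i,a)=a-i$. Let $F_{uv}=1$ if $u,v$ are compatible and $v$ lies in row $\delta(u)$, and let $F_{uv}=0$ otherwise. Take $W=(F+F^T)/2$.

By (3), SYM-SDP has value at most $k$. To attain $k$, match row $i$ to column $2i+1$ for $0\le i\le k-2$, and match row $k-1$ to whichever of $k-1,k$ is even.

For QAM-SDP, let $\Delta_{uv}$ be the indicator that $u\ne v$ and $\delta(u)=\delta(v)$. Define

$$t=\frac1{4\sqrt n},\qquad C=\Delta+t(F+F^T),\qquad D=C\mathbf 1,\qquad c=\frac{k(k-1)}{\mathbf 1^TD},$$

$$[X]=\frac{cD}{k-1},\qquad Y=\operatorname{Diag}[X]+cC.$$

The matrix $C$ is supported on compatible pairs, and $n-1\le D_u\le(n-1)(1+2t)$. Hence the line sums of $X$ are at most $(1+2t)/2\le1$, and $cC_{uv}\le2c\le X_u$. Also $Y\mathbf 1=k[X]$ and $\mathbf 1^T[X]=k$. By (4), feasibility now only requires $Y\succeq0$.

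Write $F=\tilde F-N$, where $\tilde F$ is defined like $F$ but without the compatibility condition. The same-row entries of $N$ form disjoint $1\times n$ blocks of ones. Its other entries form a sub-permutation matrix. Thus $\|N\|\le\sqrt n+1$.

For a vector $\xi$, let $x_j$ be its sum over $\delta^{-1}(j)$ and $y_j$ its sum over row $j$. Since $\sum_jy_j^2\le n\|\xi\|^2$,

$$\begin{aligned}c^{-1}\xi^TY\xi&\ge\|\xi\|^2+\sum_j(x_j^2+2tx_jy_j)-2t(\sqrt n+1)\|\xi\|^2\\&\ge\big(1-t^2n-2t(\sqrt n+1)\big)\|\xi\|^2\ \ge\ 0.\end{aligned}$$

Finally, $F$ has $n(n-1)^2$ ones, so

$$\operatorname{tr}WY\ge ct\,n(n-1)^2\ge k\,\frac{(k-1)(n-1)t}{n(1+2t)}\ge\frac{k\sqrt n}{11}.\qquad\square$$

## 5. Full permutations

For $k=n$, program (2) can be written in the variables $X,Y$ alone.

### 5.1. One additional matrix inequality

Let $\mathcal C$ be the space of $n\times n$ matrices with zero line sums. Let $\mathcal D\subset\mathcal C$ consist of its symmetric matrices with zero diagonal. Their dimensions are $(n-1)^2$ and $n(n-3)/2$. For $\alpha,\gamma\in\mathcal D$ and $w\in\mathcal C$, put

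$$\Lambda_{ij}(a,b)=\alpha_{ij}+\gamma_{ab}+\frac{w_{ib}+w_{ja}}2+\frac{w_{ia}+w_{jb}}{n-2}.$$

Consider the requirement that, for all such $\alpha,w,\gamma$,

$$\sum_{i\ne j}\sum_{a\ne b}Y_{(i,a),(j,b)}\,\Lambda_{ij}(a,b)^2\ \ge\ \frac{n}{(n-1)(n-2)^2}\,[w]^TY[w].\tag{5}$$

This is a linear matrix inequality in $Y$, of order $m_1=2n^2-5n+1$.

**Theorem 3** *Let $k=n\ge20$.*

1. *$\mathcal K_{\rm sym}$ is the set of points of $\mathcal K_{\rm qam}$ that satisfy (5).*
2. *$\mathcal K_{\rm qam}$ itself lies in every symmetric relaxation in which each constraint has $qm<m_1$, or has $q<\binom n6$ and $m\le n-7$.*
3. *For every $\mathcal R$ covered by Theorem 1 and every $W$,*
$$\operatorname{val}(\mathcal R)-\operatorname{avg}\ \ge\ \Big(1-\frac3n\Big)\big(\operatorname{val}(\mathcal K_{\rm qam})-\operatorname{avg}\big).$$
*Here $\operatorname{val}$ is the supremum of $\operatorname{tr}WY$, and $\operatorname{avg}$ is the mean objective value over all permutations.*

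Let $P$ be the orthogonal projection onto $\mathcal D$, and define

$$f_{\alpha,w,\gamma}(S)=\|P(\alpha+wS^T+S\gamma S^T)\|_F^2.$$

The proof uses two lemmas, proved in Appendix B. The first combines known facts [JK01, DML17] and is included for completeness.

**Lemma 3** *For $k=n$, every point of $\mathcal K_{\rm qam}$ equals $\tilde{\mathbb E}(S,[S][S]^T)$ for some signed measure.*

**Lemma 4** *Let $k=n$, let $A$ be a basic positive family, and let $\xi$ be a vector. Then $\xi^TA(S)\xi$ is a sum of squares of affine functions of $S$, nonnegative local functions, and functions $f_{\alpha,w,\gamma}$. If $A$ has order less than $m_1$, the last kind is not needed.*

*Proof of Theorem 3.* We first identify (5). Let $S$ be the matrix of a permutation $\pi$, and let $\Lambda$ have zero diagonal and off-diagonal entries $\Lambda_{ij}(\pi(i),\pi(j))$. It differs from $\alpha+wS^T+S\gamma S^T$ by an antisymmetric matrix, a diagonal matrix, and a matrix $x\mathbf 1^T+\mathbf 1x^T$. All three are orthogonal to $\mathcal D$.

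Every row of $\Lambda$ sums to $\langle w,S\rangle/(n-2)$, so $P$ subtracts a constant from its off-diagonal entries. Hence

$$f_{\alpha,w,\gamma}(S)=\|\Lambda\|_F^2-\frac{n\,\langle w,S\rangle^2}{(n-1)(n-2)^2}.$$

Thus (5) says exactly that $\tilde{\mathbb E}f_{\alpha,w,\gamma}\ge0$.

*Part 1.* Inequality (5) is valid and symmetric, and $m_1<m_0$. By Theorems 1 and 2, points of $\mathcal K_{\rm sym}$ satisfy (1) and (5).

Conversely, given (1) and (5), take the signed measure of Lemma 3 and put $Z_\tau=\tilde{\mathbb E}E_\tau$. Then (2a) holds. The entries of $E_\tau$ are nonnegative local functions, which gives (2b). The block matrix $[E_\sigma^TE_\tau]_{\sigma,\tau}$ is a basic positive family, and all three kinds of functions in Lemma 4 have nonnegative expectation. This gives (2c).

*Part 2.* Repeat the proof of Theorem 1 with the signed measure of Lemma 3. Basic families are now handled by the last sentence of Lemma 4. The second alternative, with $r=6$, used only $Y\ge0$.

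*Part 3.* The average of $f_{\alpha,w,\gamma}$ over all permutations is a $G$-invariant quadratic form in $(\alpha,w,\gamma)$. These three arguments range over non-isomorphic irreducible modules. The map $w\mapsto wS^T$ is an isometry of $\mathcal C$, so the form has trace $\dim\mathcal D$ on $\mathcal C$. By Schur's lemma, the average equals

$$\|\alpha\|_F^2+\|\gamma\|_F^2+\frac{n(n-3)}{2(n-1)^2}\|w\|_F^2.$$

On $\mathcal K_{\rm qam}$, the left side of (5) is nonnegative and $[w]^TY[w]\le n\|w\|_F^2$. Mix such a point with the average of the lifted permutations, using weights $1-3/n$ and $3/n$. The slack in (5) is then at least

$$\left(\frac{3(n-3)}{2(n-1)^2}-\frac{n(n-3)}{(n-1)(n-2)^2}\right)\|w\|_F^2.$$

This is nonnegative because $3(n-2)^2\ge2n(n-1)$. By part 1 the mixture lies in $\mathcal K_{\rm sym}\subseteq\mathcal R$. □

### 5.2. The exponents are sharp

**Proposition 1** *Let $k=n\ge20$. There is a point of $\mathcal K_{\rm sym}$ that is excluded by a symmetric relaxation with one orbit of at most $n^6$ linear inequalities. The same point is excluded by a symmetric relaxation with one matrix inequality of order $2n^3$.*

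*Proof.* Put $s_j=2S_{2j-1,2j-1}-1\in\{\pm1\}$ for $j=1,2,3$. These signs parametrize the eight permutations generated by $(1\,2)$, $(3\,4)$ and $(5\,6)$. Give those permutations the weights

$$\tfrac18\Big(1+\tfrac12(s_1-s_2)-\tfrac12(s_1s_2+s_1s_3+s_2s_3)\Big),$$

and let $(X,Y)$ be the weighted sum of their lifts. Then $\tilde{\mathbb E}s=\bar s=(\frac12,-\frac12,0)^T$, and $\tilde{\mathbb E}s_is_j=-\frac12$ for $i\ne j$.

Each pair of signs has a nonnegative marginal. The covariance matrix $\frac32I-\frac12\mathbf 1\mathbf 1^T-\bar s\bar s^T$ is positive semidefinite, since $\bar s\perp\mathbf 1$ and $\|\bar s\|^2=\frac12$. Each entry of $S$ depends on at most one sign, so (1) holds.

To check (5), use an orthonormal basis in which the eight permutations are $\operatorname{Diag}(s_1,s_2,s_3,1,\dots,1)$. Split the matrix space into joint eigenspaces of conjugation by these permutations. The eigenspaces are orthogonal and are preserved by $P$. The invariant component of $\alpha+wS^T+S\gamma S^T$ is affine in $s$, and each other component depends on at most two signs. Thus $\tilde{\mathbb E}f_{\alpha,w,\gamma}\ge0$, and the point lies in $\mathcal K_{\rm sym}$.

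The triangle inequality $1+s_1s_2+s_1s_3+s_2s_3\ge0$ holds for every permutation [Pad89], and its orbit has at most $n^6$ members. At our point its left side is $-\frac12$.

For the second relaxation, take as variables all real weightings of the permutations with sum 1. Require that

$$\tilde{\mathbb E}\sum_{i,a}S_{ia}\big(\ell_i(S)+\ell'_a(S)\big)^2\ge0\tag{6}$$

for all linear forms $\ell_1,\dots,\ell_n,\ell'_1,\dots,\ell'_n$. This is a valid symmetric constraint of order $2n^3$. Constants count as linear forms, because the entries of $S$ sum to $n$.

Suppose a weighting satisfies (6) and has moments $(X,Y)$. For $h=s_1+s_2+s_3$ we have $\tilde{\mathbb E}h^2=0$. Hence the choice $\ell_1=h$, with all other forms zero, lies in the kernel of (6). Pairing it with $\ell_1=s_2-s_3$, and then with $\ell'_1=s_2-s_3$, gives

$$\tilde{\mathbb E}[h(s_2-s_3)]=\tilde{\mathbb E}[S_{11}h(s_2-s_3)]=0.$$

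Therefore $\tilde{\mathbb E}[s_1h(s_2-s_3)]=0$. But $s_1h(s_2-s_3)=s_2-s_3$ on every permutation, and $\tilde{\mathbb E}(s_2-s_3)=-\frac12$. This is a contradiction. □

## 6. Higher levels

The construction extends to every polynomial size. For fixed $d\ge2$, replace $\Omega^2$ and $\Omega^4$ in (2) by $\Omega^d$ and $\Omega^{2d}$. The resulting program has one matrix inequality of order $O_d(n^d)$ and $O_d(n^{2d})$ linear inequalities.

**Theorem 4** *For each $d\ge2$ there is $c_d>0$ such that the following holds for all sufficiently large $n$ and all $k$. The level-$d$ relaxation lies in every symmetric relaxation in which each constraint has $qm<c_dn^{d+1}$, or has $q<\binom n{2d+1}$ and $m\le n/2$.*

*Proof.* For fixed $j$, an irreducible representation of $S_n$ whose first row and first column both have length at most $n-j$ has dimension $\Omega_j(n^j)$; see [Ras77, EFP11]. So, for small $c_d$, every irreducible $G$-module of dimension below $c_dn^{d+1}$ is a sign twist of some $V_\lambda\otimes V_\kappa$ with $(n-\lambda_1)+(n-\kappa_1)\le d$. By Young's rule, $V_\lambda\otimes V_\kappa$ embeds in $\mathbb R^{\Omega^d}$.

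Appendix A now applies with $r=2d+1$, with $\mathbb R^{\Omega^d}$ in the definition of basic families, and with $n-2d$ in the definition of plain modules. The proof of Theorem 1 is unchanged. □

## 7. Limitations

The results concern formulations that are symmetric and independent of $W$. They do not cover cuts selected for a particular instance.

For $k<n$, the constant in the order of (2c) is large, and we make no claim of practical efficiency. Sharpness of the exponents is proved only for $k=n$ and $d=2$.

For $k=n$ we have not determined whether (5) already follows from (1). Strict improvement over QAM-SDP is therefore claimed only for $3\le k<n$.

## 8. Concluding remarks

Symmetric relaxations within the size limits of Theorem 1 are all dominated by one program of the same asymptotic size as QAM-SDP. For partial matchings this program can be tighter than QAM-SDP by a polynomial factor. For full permutations, a symmetric relaxation that gains more than the $3/n$ fraction of Theorem 3 needs a constraint of total order $\Omega(n^3)$. If it only adds linear inequalities to QAM-SDP, it needs $\Omega(n^6)$ of them.

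## A. Reduction of symmetric constraints

Write $V_\lambda$ for the irreducible $S_n$-module of a partition $\lambda$. The irreducible real $G$-modules are the products $V_\lambda\otimes V_\kappa$. We use three classical facts.

- **(F1)** [Ras77] For $n\ge15$, an irreducible $S_n$-module of dimension less than $m_0$ is, up to a sign twist, one of $V_{(n)}$, $V_{(n-1,1)}$, $V_{(n-2,2)}$, $V_{(n-2,1,1)}$. Their dimensions are $1$, $n-1$, $n(n-3)/2$ and $(n-1)(n-2)/2$.
- **(F2)** For $t\ge7$, every nontrivial representation of the alternating group on $t$ points has dimension at least $t-1$.
- **(F3)** [DM96, Theorem 5.2B] Let $r\le6$ and $n\ge20$, or let $r$ be fixed and $n$ large. If a subgroup of $S_n$ has index less than $\binom nr$, then there is a set $I$ with $|I|<r$ such that the subgroup preserves $I$ and contains $\operatorname{Alt}(I^c)$. The exceptional cases of that theorem do not occur in this range.

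Let $\chi$ range over the four sign characters of $G$. Call a $G$-module *plain* if all its constituents $V_\lambda\otimes V_\kappa$ have $\lambda_1,\kappa_1\ge n-5$. By Young's rule, $\mathbb R^{\Omega^j}$ is plain for $j\le5$. So is $\mathcal F$, which is a quotient of a sum of copies of $\mathbb R^{\Omega^4}$.

A sign twist conjugates a partition. It turns a partition with first row at least $n-5$ into one with first row at most 6. Since non-isomorphic submodules of the function space are orthogonal, and $\mu\in\mathcal F$, we obtain:

**(O)** If a function $f$ lies in an equivariant image of $\chi\otimes M$, with $M$ plain and $\chi\ne1$, then $\tilde{\mathbb E}f=0$.

*Proof of Lemma 1.* After a fixed congruence, $\rho$ is orthogonal. By (F1) and the inequality $(n-1)\cdot n(n-3)/2\ge m_0$, each constituent is a sign twist of

$$V_\lambda\otimes V_{(n)},\qquad V_{(n)}\otimes V_\lambda,\qquad\text{or}\qquad V_{(n-1,1)}\otimes V_{(n-1,1)},\tag{7}$$

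where $\lambda$ is one of the four partitions in (F1). These are exactly the constituents of $\mathbb R^{\Omega^2}$. Thus $\rho=\bigoplus_\chi\chi\otimes M_\chi$, where each $M_\chi$ embeds isometrically in a sum of copies of $\mathbb R^{\Omega^2}$.

The entries of the block $A_{\chi\chi'}$ lie in an equivariant image of $\chi\chi'\otimes M_\chi\otimes M_{\chi'}$, and $M_\chi\otimes M_{\chi'}$ is plain. By (O), the off-diagonal blocks have expectation zero. On each diagonal block the two signs cancel, so that block is a basic positive family. □

*Proof of Lemma 2.* The stabilizer $K\le G$ of the block has index less than $\binom nr$. The same bound holds for the index of its intersection with each factor $S_n$, within that factor. By (F3), there are a set $I$ of rows and a set $J$ of columns, each of size less than $r$, with $\operatorname{Alt}(I^c)\times\operatorname{Alt}(J^c)\le K$.

The two intersections are normal in $K$, and $I^c$ and $J^c$ are their unique orbits of size greater than $n/2$. Hence $K$ preserves $I$ and $J$, and

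$$\binom n{|I|+|J|}\le\binom n{|I|}\binom n{|J|}\le[G:K]<\binom nr.$$

Since $|I|+|J|\le2r-2\le n/2$, it follows that $|I|+|J|<r$.

By (F2), both alternating groups act trivially on the $m$-dimensional subspace of the block. So the nonnegative function $h=\xi^TB\xi$ is invariant under them. Under $K_0=\operatorname{Sym}(I^c)\times\operatorname{Sym}(J^c)$ it therefore splits as $h=\sum_\chi h_\chi$, where $K_0$ acts on $h_\chi$ by $\chi$.

The $G$-module generated by $h_\chi$ is an image of $\chi\otimes\mathbb R[G/K_0]$, and $\mathbb R[G/K_0]$ is plain. By (O), $\tilde{\mathbb E}h=\tilde{\mathbb E}h_1$. The function $f=h_1$ is the $K_0$-average of $h$, so it is nonnegative. It depends only on the type of $(S,\omega)$, for any $\omega\in\Omega^{r-1}$ whose entries include $I\cup J$. □

## B. Positive families on permutations

*Proof of Lemma 3.* Here $X$ is doubly stochastic. From $Y_{uu}\le X_u$ and $\operatorname{tr}Y=n$ we get $Y_{uu}=X_u$. If $e$ is the indicator of a line, then $e^T(Y-[X][X]^T)e=0$, and hence $Ye=[X]$.

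Define a matrix on ordered pairs of distinct indices by $T_{(i,j),(a,b)}=Y_{(i,a),(j,b)}$. The commutant of $S_n$ on these pairs is spanned by seven orbit indicators. As an algebra it is generated by the swap, the all-ones matrix, and the matrix $Q_{(i,j),(a,b)}=\mathbf 1[i=a]$.

The symmetry of $Y$ makes $T$ commute with the swap. The identities $Ye=[X]$ show that $TQ$ and $QT$ both have entries $X_{ia}$, and that $T$ is doubly stochastic. So $T$ commutes with the whole commutant.

By the double commutant theorem, $T$ is a linear combination of the matrices by which permutations act on pairs. Its row sums show that the coefficients add up to 1. The remaining entries of $(X,Y)$ are zeros or marginals of $T$, so the same combination reproduces them. Finally, project the coefficients onto $\mathcal F$. □

*Proof of Lemma 4.* The stabilizer $H$ of the identity permutation is the diagonal copy of $S_n$. Realize the constituents (7) inside row-row, column-column and row-column matrices, respectively. The group $H$ acts on each of these spaces by conjugation, and

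$$\mathbb R^{n\times n}\cong2V_{(n)}\oplus3V_{(n-1,1)}\oplus V_{(n-2,1,1)}\oplus V_{(n-2,2)}.\tag{8}$$

The last summand is $\mathcal D$.

Let $S$ be the matrix of $\pi$. The vector $\eta=\rho(1,\pi)^T\xi$ is a list of matrices of the forms $\alpha$, $S\gamma S^T$ and $wS^T$, and $\xi^TA(S)\xi=\eta^TA(I)\eta$. Since $A(I)\succeq0$ commutes with $H$, this is a sum of terms $\|\phi(\eta)\|^2$, where $\phi$ is an $H$-map into one irreducible module from (8). Extend $\phi$ to the full matrix spaces by orthogonal projection. There are three cases.

*Target $V_{(n)}$.* The map $\phi$ is a combination of traces and sums of all entries. These are affine functions of $S$.

*Target $V_{(n-1,1)}$ or $V_{(n-2,1,1)}$.* Realize the target inside the antisymmetric matrices. By (8), the $H$-maps from $\mathbb R^{n\times n}$ to antisymmetric matrices form a four-dimensional space. It is spanned by the maps sending $U$ to the matrices with entries

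$$U_{ij}-U_{ji},\qquad U_{ii}-U_{jj},\qquad (U\mathbf 1)_i-(U\mathbf 1)_j,\qquad (U^T\mathbf 1)_i-(U^T\mathbf 1)_j.$$

For $U=\alpha$, $S\gamma S^T$ or $wS^T$, each of these depends only on $\pi(i)$ and $\pi(j)$. Hence $\|\phi(\eta)\|^2$ is a sum of nonnegative local functions.

*Target $V_{(n-2,2)}$.* By (8), $\phi$ is a multiple of $P$ on each matrix space. Collecting terms gives $\|\phi(\eta)\|^2=f_{\alpha,w,\gamma}(S)$ with $\alpha,\gamma\in\mathcal D$ and $w\in\mathcal C$.

In the last case, $\alpha$, $\gamma$ and $w$ can be nonzero only if $\rho$ contains $V_{(n-2,2)}\otimes V_{(n)}$, $V_{(n)}\otimes V_{(n-2,2)}$ and $V_{(n-1,1)}\otimes V_{(n-1,1)}$, respectively. The dimensions of these modules sum to $m_1$. So if $A$ has smaller order, one of the three arguments vanishes:

- If $\gamma=0$, then $f=\|P(\alpha+wS^T)\|_F^2$ is a sum of squares of affine functions.
- If $\alpha=0$, conjugation by $S^T$ gives $f=\|P(S^Tw+\gamma)\|_F^2$, which has the same form.
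- If $w=0$, then $f=\sum_{i\ne j}(\alpha_{ij}+\gamma_{\pi(i)\pi(j)})^2$ is a sum of nonnegative local functions. □
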